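# Memory limit of linear time-delay reservoir computing with an uncertain delay-time, and a nonlinear reservoir that exceeds it

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-delay reservoir computer remembers more when its clock cycle avoids low-order resonances with the delay-time. However, resonances are dense, and a delay-time has only finite precision. We study how much memory remains when one readout must serve a delay-time that is uniformly distributed over a range of relative width $\varepsilon$. For a linear node with gain of modulus below one and a clock cycle no shorter than its response time, the memory capacity is $O(\varepsilon^{-1/2})$ for every mask and any number of virtual nodes, up to a factor logarithmic in $1/\varepsilon$, the signal-to-noise ratio and the clock-to-delay ratio. For long delays, clock cycles between one and a bounded number of round-trip times, and signal-to-noise ratio $\varepsilon^{-a}$ with $0<a<1$, we find the leading term of the optimal capacity. It is determined by the lowest-order resonance inside the tolerance range. Its maximum is $2\sqrt3\log(3/2)\,\varepsilon^{-1/2}$, reached by centering the range *on* a resonance of high order. Finally, for a sequence $\varepsilon\to0$, we construct strongly driven Mackey–Glass reservoirs that have the echo state property almost surely and capacity at least $0.3/(\varepsilon\log(1/\varepsilon))$.

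## 1. Introduction

In reservoir computing, an input drives a fixed dynamical system and only a linear readout is trained [1, 2]. A popular hardware design uses one node in a delay loop, sampled at $N$ virtual nodes per clock cycle [3]. Its ability to recall past inputs is measured by the memory capacity, which is at most $N$ [4]. For noiseless linear networks the capacity is the rank of a controllability matrix [5].

The design has two time scales, the delay-time $\tau$ and the clock cycle $\tau'$. Paquot et al. [6] operated with $\tau'\neq\tau$. Stelzer, Röhm, Lüdge and Yanchuk [7] showed that the capacity drops when the ratio is near a fraction with small denominator. For a linear node and $\tau'>\tau$, they traced the drop to new inputs overwriting old ones, and they expected their conclusions to extend to nonlinear nodes. Later work relates the effect to the spectrum [8] and computes the regularized capacity from the linearization [9]. See [10] for a review and [11] for a recent control-theoretic framework.

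These capacity calculations fit the readout to one exact value of $\tau$. In a device, $\tau$ drifts, and it differs between copies. Parameter variation has been addressed by output expansion [12], transfer learning [13] and training over a range of conditions [14]. We are not aware of an earlier bound on the capacity in terms of the precision of the delay-time. The question is basic for the strategy of [7], because every tolerance range contains resonances.

In this paper we show that a relative tolerance $\varepsilon$ limits the linear reservoir of [7] to a capacity of order $\varepsilon^{-1/2}$, up to a logarithmic factor, however large $N$ is. For long delays, moderate signal-to-noise ratios and bounded ratios $\tau'/(\tau+1)\ge1$, we determine the sharp constant and an asymptotically optimal clock cycle. We then show that a nonlinear node with high gain can nearly square the capacity.

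Two ingredients come from other fields. The L-shaped tile in section 6 is classical in the theory of double-loop networks [15, 16, 17], where the tile that is optimal for us is known to minimize the diameter. The nonlinear example is inspired by the retiming of digital pulses in delay-line memories [18]. Here analogue values must be retimed, so the gain must also be made independent of the delay-time.

Section 2 introduces the model, and section 3 states the results. Section 4 represents the linear reservoir by echoes, and section 5 proves the general bound. Section 6 derives the sharp constant, with the technical estimates in Appendix A. Section 7 constructs the nonlinear example, and section 8 discusses what remains open.

## 2. Time-delay reservoir computing with a timing tolerance

We use the three steps of [7], with a random delay-time in the second.

### 2.1. Step (I): masking

The inputs $u(k)$, $k\in\mathbb Z$, are independent and standard normal. Given a mask $w\in\mathbb R^N$ and $\theta=\tau'/N$, set
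$$J(t)=w_nu(k)\quad\text{for } t\in[k\tau'+(n-1)\theta,\;k\tau'+n\theta),\quad 1\le n\le N.$$

### 2.2. Step (II): reservoir

The reservoir is the stationary solution of
$$\dot x(t)=-x(t)+f[x(t-\tau)+\gamma J(t)],\qquad \gamma>0.\tag{1}$$
We call it *linear* if $f(y)=\alpha y$ with $|\alpha|<1$.

The delay-time is constant in time, independent of the input, and uniformly distributed on $[\tau_1,\tau_2]$, where $0<\tau_1<\tau_2$. Because of the response time of the node, a round trip takes $\tau+1$ on average. We therefore define
$$\Delta=\tau_2-\tau_1,\qquad \varepsilon=\frac{\Delta}{\tau_2+1},\qquad \rho=\frac{\tau'}{\tau+1}.\tag{2}$$
The ratio $\rho$ ranges over an interval $I=[\rho_1,\rho_2]$ of length $\eta=\rho_2\varepsilon$.

### 2.3. Step (III): readout

Let $X(k)=(x(k\tau'+n\theta))_{n=1}^N$. For $\sigma>0$ and lags $d\ge0$, define
$$\mathrm{MC}_d=1-\min_{v\in\mathbb R^N}\Big(\mathrm E\big[(v^{\mathrm T}X(d)-u(0))^2\big]+\sigma^2|v|^2\Big),\qquad \mathrm{MC}=\sum_{d\ge0}\mathrm{MC}_d.\tag{3}$$
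The expectation includes $\tau$. Thus the readout may depend on the tolerance range, but not on the actual delay-time. The term $\sigma^2|v|^2$ represents readout noise or Tikhonov regularization. The signal-to-noise ratio is
$$S=\gamma^2|w|^2/\sigma^2.$$

## 3. Effect of the timing tolerance on the memory capacity

The first result holds for all masks and all $N$, uniformly as $|\alpha|\to1$.

**Theorem 1.** *There is an absolute constant $C$ such that every linear reservoir with $\tau'\ge1$ satisfies*
$$\mathrm{MC}\le C\Big(\sqrt{\Lambda/\varepsilon}+\Lambda\Big),\qquad \Lambda=\log(e+S+\rho_1+1/\varepsilon).\tag{4}$$

To state the sharp form, let $\eta<1$ and let $p/q$ be the fraction with the smallest denominator in $(\rho_1,\rho_2)$. Let $b\in\{1,\dots,q\}$ satisfy $pb\equiv1\pmod q$, and put
$$s_1=p-q\rho_1,\quad s_2=q\rho_2-p,\quad A_1=\frac{1+(q-b)s_1}{q},\quad A_2=\frac{1+bs_2}{q}.\tag{5}$$
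With $H(y,z)=(y+z)\log(y+z)-y\log y-z\log z$, define
$$\mathcal C(I)=\frac{H(A_1,s_2)+H(s_1,A_2)-H(s_1,s_2)}{\eta}.\tag{6}$$

**Theorem 2.** *Fix $\rho_{\max}>1$ and $0<a<1$, and assume*
$$1\le\rho_1<\rho_2\le\rho_{\max},\qquad \tau_2+1\ge\varepsilon^{-5/4}.\tag{7}$$
*For given $\tau',\tau_1,\tau_2$, let $\mathrm{MC}^*$ be the supremum of $\mathrm{MC}$ over all linear reservoirs with $S\le\varepsilon^{-a}$. Then, uniformly as $\varepsilon\to0$,*
$$\mathrm{MC}^*=\mathcal C(I)+o(\varepsilon^{-1/2}).$$
*Up to this error, the supremum is reached by a mask with one nonzero entry and $N=O(\varepsilon^{-1/2}\log^7(1/\varepsilon))$.*

**Theorem 3.** *For every $I$ of length $\eta<1$,*
$$\mathcal C(I)\le c_*\eta^{-1/2},\qquad c_*=2\sqrt3\log\tfrac32=1.4045\ldots$$
*Along a sequence of intervals with $\eta\to0$, equality holds asymptotically if and only if*
$$q\sqrt\eta\to2/\sqrt3,\qquad s_1/s_2\to1,\qquad b/q\to1/2.\tag{8}$$
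*In the setting of Theorem 2, the supremum of $\mathrm{MC}^*$ over the clock cycles allowed by (7) is $(c_*+o(1))\varepsilon^{-1/2}$. It is reached asymptotically by centering $I$ at $1+2/q$, with $q$ odd and $q\sim2/\sqrt{3\varepsilon}$.*

The last choice makes the clock cycle longer than the round trip by the relative amount $\sqrt{3\varepsilon}$, to leading order.

The square-root bound fails for nonlinear nodes.

**Theorem 4.** *Let $f(y)=16y/(1+y^2)$. For every sufficiently large integer $L$, put*
$$\Theta=\lceil3\log L\rceil,\qquad\tau'=(L+1)\Theta,\qquad[\tau_1,\tau_2]=[L\Theta-2,\,L\Theta-1],$$
*so that $\varepsilon=1/(L\Theta)$. There are $N,w,\gamma,\sigma$ with $S\le L^{24}$ and the following properties. For almost every input sequence and every $\tau\in[\tau_1,\tau_2]$, equation (1) has exactly one solution bounded on $\mathbb R$. Moreover, $\mathrm{MC}_d\ge0.9$ for $0\le d<L$, and hence*
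$$\mathrm{MC}\ge\frac{0.3}{\varepsilon\log(1/\varepsilon)}.$$

By Theorem 1, a linear reservoir with the same time scales and $S$ polynomial in $L$ has capacity only $O(\sqrt L\log L)$.

## 4. Representation by echoes

In this section the reservoir is linear, and $\tau$ may have any law on $[\tau_1,\tau_2]$. Let $E_0,E_1,\dots$ be independent exponential variables of mean one, independent of $\tau$. The $j$-th *echo* of an impulse arrives at time
$$T_j=j\tau+E_0+\dots+E_j.$$
Iterating the variation of constants formula gives $x=\gamma h_\tau*J$, where
$$h_\tau(t)\,dt=\sum_{j\ge0}\alpha^{j+1}\,\mathrm P(T_j\in dt\mid\tau).\tag{9}$$
Hence $X(k)=\sum_{d\ge0}G_du(k-d)$, with
$$G_d=\mathcal W[h_\tau(d\tau'+\cdot)],\qquad(\mathcal WR)_n=\gamma\sum_{m=1}^Nw_m\int_{(n-m)\theta}^{(n-m+1)\theta}R(t)\,dt.$$
Young's inequality for sequences yields
$$\sigma^{-2}|\mathcal WR|^2\le S\,\|R\|_{L^1(-\tau',\tau')}^2.\tag{10}$$

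Put $m_d=\mathrm EG_d$ and $\Sigma=\sum_d\mathrm E[G_dG_d^{\mathrm T}]$. As for a fixed delay-time [7, 9], expanding (3) gives
$$\mathrm{MC}_d=\max_v\big(2v^{\mathrm T}m_d-v^{\mathrm T}\Sigma v-\sigma^2|v|^2\big)=m_d^{\mathrm T}(\Sigma+\sigma^2\mathrm{Id})^{-1}m_d.\tag{11}$$
We use three consequences.

First, $\mathrm{MC}_d$ is convex in the law of $\tau$, since it is a maximum of affine functions of that law.

Second, for every subspace $\mathcal V\subset\mathbb R^N$,
$$\sum_{d>D}\mathrm{MC}_d\le\dim\mathcal V+\sigma^{-2}\sum_{d>D}\operatorname{dist}(m_d,\mathcal V)^2.\tag{12}$$
Indeed, $B=\sum_{d>D}m_dm_d^{\mathrm T}$ satisfies $B\preceq\Sigma$, so the left side is at most $\operatorname{tr}B(B+\sigma^2\mathrm{Id})^{-1}$. The largest $\dim\mathcal V$ eigenvalues of $B$ contribute at most one each. The remaining eigenvalues sum to at most $\sum_{d>D}\operatorname{dist}(m_d,\mathcal V)^2$.

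Third, for any finite family of bounded functions $\psi_d(\tau)$, extended by zero to the other lags,
$$\mathrm{MC}_{d_0}\le\sum_d\mathrm E(\delta_{dd_0}-\psi_d)^2+\sigma^{-2}\Big|\sum_d\mathrm E[\psi_dG_d]\Big|^2.\tag{13}$$
To see this, insert $m_{d_0}=\sum_d\mathrm E[(\delta_{dd_0}-\psi_d)G_d]+\sum_d\mathrm E[\psi_dG_d]$ in (11) and complete the squares.

## 5. Direct estimate of the memory capacity

We prove Theorem 1. Averaging over $\tau$ smooths the late echoes, so the vectors $m_d$ with large $d$ lie close to a subspace of small dimension.

### 5.1. A smooth distribution of delay-times

Let $K\ge2$ and $D\ge3K$ be integers. Suppose that $\tau$ has a density $\nu$ supported in $[\tau_1,\tau_2]$, with $\|\nu^{(K)}\|_{L^1(\mathbb R)}\le(K/r)^K$ for some $r>0$. We claim that
$$\sum_{d>D}\mathrm{MC}_d\le K+\frac{CK(\tau_2+1)}{Dr}+CS(1+D\rho_1)^2e^{-2K}.\tag{14}$$

The lags $d>D$ involve $\mathrm Eh_\tau$ only at times beyond $D\tau'$. Put $j_0=\lceil D\rho_1/5\rceil$. For $j<j_0$ we have $j(\tau+1)\le D\tau'/5$. Since $\mathrm Ee^{E_0/2}=2$ and $\tau'\ge1$,
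$$\sum_{j<j_0}\mathrm P(T_j>D\tau')\le\sum_{j<j_0}2^{j+1}e^{(j\tau_2-D\tau')/2}\le4e^{-D\tau'/3}\le4e^{-K}.$$

Let $g$ be the contribution of the echoes $j\ge j_0$ to $\mathrm Eh_\tau$. The density of $T_j$ is the density of $j\tau$ convolved with a probability density. Therefore
$$\|g^{(K)}\|_1\le\sum_{j\ge j_0}\Big(\frac K{jr}\Big)^K\le2j_0\Big(\frac K{j_0r}\Big)^K.$$

Divide $(-\tau',\tau')$ into $\lceil2e^2\tau'/(j_0r)\rceil$ equal intervals. On each, replace $g(d\tau'+\cdot)$ by its Taylor polynomial of degree $K-1$. On an interval of length $l\le j_0r/e^2$, the $L^1$ error is at most $l^K/K!\le(el/K)^K$ times the $L^1$ norm of the $K$-th derivative there.

Each time belongs to at most two of the intervals $d\tau'+(-\tau',\tau')$. The errors, including the early echoes and summed over $d>D$, are thus at most $12j_0e^{-K}$. Let $\mathcal V$ be the image under $\mathcal W$ of the piecewise polynomials. Then (10) and (12) give (14).

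### 5.2. The uniform distribution

For $i\ge0$, put $a_i=2^{-i-2}\Delta$. Let $\chi_i$ be the indicator of $[\tau_1+a_i,\tau_2-a_i]$, convolved with $K$ centered uniform densities of width $a_i/(2K)$. Put $\chi_{-1}=0$.

Inside the tolerance range, $\chi_i$ vanishes within $3a_i/4$ of the ends and equals one at distance at least $5a_i/4$ from them. Hence the $\chi_i$ increase to the indicator of $(\tau_1,\tau_2)$. The uniform density is the mixture $\sum_i2^{-i-1}\nu_i$ of the probability densities
$$\nu_i=\frac{\chi_i-\chi_{i-1}}{2a_i}.$$
Differentiating the indicator and $K-1$ of the other factors gives $\|\chi_i^{(K)}\|_1\le2(4K/a_i)^{K-1}$. So (14) applies to $\nu_i$ with $r=a_i/4$.

Let $D_0\ge3K$ and $D\ge1$ be integers. Apply (14) to $\nu_i$ with cutoff $D_i=\lceil2^{i/3}D_0\rceil$. The lags $D<d\le D_i$ contribute at most $(D_i-D)_+\le D_i^2/D$. Each resulting term grows with $i$ at most like $2^{2i/3}$, which is summable against $2^{-i-1}$. By convexity,
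$$\sum_{d>D}\mathrm{MC}_d\le C\Big(\frac{D_0^2}{D}+\frac K{\varepsilon D_0}+K+S(1+D_0\rho_1)^2e^{-2K}\Big).\tag{15}$$

Take $K=\lceil4\Lambda\rceil$ and $D=D_0=3K+\lceil\sqrt{K/\varepsilon}\rceil$. The last term is bounded, and the lags $d\le D$ contribute at most $D+1$. This proves Theorem 1. ∎

## 6. Explanation for the sharp constant

We prove Theorems 2 and 3 in four steps:

- (i) We express the optimal capacity through a covering of the circle by growing intervals.
- (ii) We solve the covering problem with an L-shaped tile.
- (iii) We find the best tile.
- (iv) We translate it into a clock cycle.

An intuitive explanation follows in (v).

**(i) Reduction to a covering problem.** In units of the round-trip time, the $j$-th echo of an input with lag $d$ has nominal phase $j-d\rho$. As the delay-time varies, this phase sweeps the *window*
$$V_{d,j}=[j-d\rho_2,\;j-d\rho_1]$$
of length $d\eta$. For $0<\varphi<1$, let $d(\varphi)$ be the smallest $d\ge1$ such that $\varphi\in V_{d,j}$ for some integer $j$. Appendix A proves, under the assumptions of Theorem 2 and with the mask described there, that
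$$\mathrm{MC}^*=\mathcal A+o(\eta^{-1/2}),\qquad\mathcal A=\int_0^1\frac{d\varphi}{\eta\,d(\varphi)}.\tag{16}$$

**(ii) The tile.** The vectors $z(d,j)=(j-d\rho_1,\;d\rho_2-j)$, with $d,j\in\mathbb Z$, form a lattice $\Gamma$ of covolume $\eta$. Call $y_1+y_2$ the *height* of a point $(y_1,y_2)$, so that $z(d,j)$ has height $d\eta$. We have $\varphi\in V_{d,j}$ exactly when $(-\varphi,\varphi)+z(d,j)$ lies in the closed positive quadrant. Thus $\eta\,d(\varphi)$ is the least height of a point of $(-\varphi,\varphi)+\Gamma$ in that quadrant.

Put $p'=(pb-1)/q$. By (5),
$$z(q-b,p-p')=(A_1,\,s_2-A_2),\qquad z(b,p')=(s_1-A_1,\,A_2),\qquad z(q,p)=(s_1,s_2).\tag{17}$$
The first two vectors are a basis of $\Gamma$, because $pb-qp'=1$.

If $q>1$, minimality of $q$ gives $p'/b\le\rho_1$ and $(p-p')/(q-b)\ge\rho_2$. Hence $0<s_i\le A_i$ for $i=1,2$. For $q=1$ these inequalities follow from (5) and $\eta<1$. Define
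$$\mathcal L=\big([0,A_1)\times[0,s_2)\big)\cup\big([0,s_1)\times[0,A_2)\big).$$
Its area is $A_1A_2-(A_1-s_1)(A_2-s_2)$. This is the determinant of the basis, so it equals $\eta$.

In any coset of $\Gamma$, choose a point of least height in the quadrant, breaking ties by the least $y_1$. This point lies in $\mathcal L$. Otherwise, subtracting one of the vectors (17) would keep it in the quadrant and would lower its height, or preserve its height and lower $y_1$.

The $\Gamma$-translates of $\mathcal L$ therefore cover the plane. Since the area equals the covolume, their overlaps have measure zero. Being unions of half-open rectangles, they are disjoint. So each coset has exactly one point in $\mathcal L$, and that point has least height.

The cosets $(-\varphi,\varphi)+\Gamma$ with $0\le\varphi<1$ correspond bijectively, by a piecewise translation, to the points of $\mathcal L$ with height in $\eta\mathbb Z$. Let $\kappa(y)$ be the fraction of the quadrant's segment of height $y$ that lies in $\mathcal L$. Then the set $\{\varphi:d(\varphi)=d\}$ has measure $d\eta\,\kappa(d\eta)$. Also, $H(y,z)$ is the integral of the reciprocal height over $[0,y]\times[0,z]$. Consequently
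$$\mathcal A=\sum_{d\ge1}\kappa(d\eta),\qquad\mathcal C(I)=\frac1\eta\iint_{\mathcal L}\frac{dy_1\,dy_2}{y_1+y_2}=\frac1\eta\int_0^\infty\kappa(y)\,dy.\tag{18}$$
Since $\mathcal L$ is star-shaped about the origin, $\kappa$ is nonincreasing, and $\kappa\le1$. Hence $0\le\mathcal C(I)-\mathcal A\le1$. Together with (16), this proves Theorem 2. ∎

**(iii) The best tile.** The double integral in (18) is homogeneous of degree one under dilation. It therefore suffices to maximize it over L-shapes of area one, including rectangles.

All these shapes lie in the part of the quadrant where $y_1y_2\le1$, and the reciprocal height is integrable there. In a maximizing sequence, pass to a subsequence whose four parameters converge in $[0,\infty]$. An arm of diverging length has vanishing width. By dominated convergence, the limit is a maximizing L-shape or rectangle of area at most one. Homogeneity forces the area to be one.

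Suppose that the maximizer is not a rectangle. Its four edges off the axes can be moved independently. By the Lagrange condition, the mean reciprocal height is the same on all four. On these edges the height ranges uniformly over
$$[A_1,\,A_1+s_2],\quad[s_1+s_2,\,A_1+s_2],\quad[s_1+s_2,\,s_1+A_2],\quad[A_2,\,s_1+A_2].$$
Consecutive intervals in this list share their left or their right endpoint. The mean of $1/y$ is strictly decreasing in either endpoint, so all four intervals coincide. Thus
$$s_1=s_2=1/\sqrt3,\qquad A_1=A_2=2/\sqrt3,$$
and the integral equals $c_*$.

For a rectangle, the same argument gives the unit square, with value $2\log2<c_*$. The maximizer is therefore unique, and the parameters of every maximizing sequence converge to those above.

**(iv) The best clock cycle.** Step (iii) gives $\mathcal C(I)\le c_*\eta^{-1/2}$, with asymptotic equality exactly when $s_i\sim\sqrt{\eta/3}$ and $A_i\sim2\sqrt{\eta/3}$. By (5) and $s_1+s_2=q\eta$, this is equivalent to (8). Since $\eta\ge\varepsilon$, Theorem 2 gives $\mathrm{MC}^*\le(c_*+o(1))\varepsilon^{-1/2}$.

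Now take $q$ odd with $q\sim2/\sqrt{3\varepsilon}$, and choose $\tau'$ so that $I$ has midpoint $(q+2)/q$. Then $\eta\sim\varepsilon$, and $1\le\rho_1<\rho_2\le\rho_{\max}$ for small $\varepsilon$. Every other fraction with denominator at most $q$ is at distance at least $q^{-2}\sim3\eta/4$ from the midpoint, so it lies outside $I$. Moreover $s_1=s_2$ and $b=(q+1)/2$. Hence (8) holds, which proves Theorem 3. ∎

**(v) Intuitive explanation.** A timing error accumulates with each round trip, so an input with lag $d$ needs a fraction $d\eta$ of the loop. The loop is full when $\sum_{d\le L}d\eta\approx1$. Perfect packing would give $\sqrt2\,\eta^{-1/2}$, and the lattice arrangement of the windows lowers $\sqrt2$ to $c_*$.

If $I$ contains a low-order resonance, the windows nest inside one another. For $q^2\eta\le1/2$, formula (6) gives
$$\mathcal C(I)=q\log\frac1{q^2\eta}+O(q).$$
Thus, in the setting of Theorem 2, $\mathrm{MC}^*=o(\varepsilon^{-1/2})$ when $q=o(\varepsilon^{-1/2})$. This is the capacity drop of [7].

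One might expect the golden ratio to give the best packing. For intervals around it, $p$ and $q$ are consecutive Fibonacci numbers, and $b/q$ accumulates only at $0.381\ldots$ and $0.618\ldots$. By (8), it does not reach $c_*$.

## 7. Retiming by a nonlinear node

We prove Theorem 4. The function $f(y)=16y/(1+y^2)$ satisfies
$$|f(y)|\le\min\Big(8,\,16|y|,\,\frac{16}{|y|}\Big),\qquad|f(y)-16y|\le16|y|^3,\qquad|f'(y)|\le\frac{16}{1+y^2}.\tag{19}$$
A large mask value therefore blocks the loop, which lets the mask act as a gate tied to the clock. Every solution bounded on $\mathbb R$ satisfies $|x|\le8$. Its almost sure existence and uniqueness are proved in Appendix B. All constants in this section are absolute.

### 7.1. The mask

Write $\tau=L\Theta-\delta$, with $\delta$ uniform on $[1,2]$. Choose
$$\theta=L^{-2},\qquad\gamma=L^{-1},\qquad\sigma=L^{-2}.$$

Call $[m\Theta,(m+1)\Theta)$ *slot* $m$. If $m=k(L+1)+L-d$ with $0\le d\le L$, the slot belongs to cycle $k$ and has *type* $d$. The time $m\Theta+\xi$ receives feedback from $(m-L)\Theta+\xi+\delta$. For $d\ge1$, slot $m-L$ has type $d-1$ and belongs to cycle $k-1$. For $d=0$, it has type $L$ and belongs to cycle $k$.

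Put $\beta=1/(8(e^2-1))$, and define $U(\xi)=\beta e^2\xi$ on $[0,1]$ and $U(\xi)=\beta e^{2\xi}$ on $[1,3]$. Its slope is at most $2\beta e^6<16$. Let $O$ be the union of the node intervals in $[0,3)$ across which $\lfloor U/(16\theta)\rfloor$ increases. Then
$$\big|\,16\,|O\cap[0,\xi]|-U(\xi)\big|\le32\theta,\qquad0\le\xi\le3.\tag{20}$$

In the local time $\xi$, the *gate* of a slot of type $d$ is
$$O_d=\begin{cases}[0,1),&d<L\text{ even},\\ O,&d<L\text{ odd},\\ \emptyset,&d=L.\end{cases}$$
The mask equals $1$ on the gate of type $0$, equals $0$ on the other gates, and equals $L^9$ elsewhere. For large $L$ we have $N\le L^4$, so $S\le L^{24}$.

### 7.2. A gain independent of the delay-time

Let $y_m(\xi)=e^\xi x(m\Theta+\xi)$ for $0\le\xi\le5$. Equation (1) becomes
$$y_m(\xi)=x(m\Theta)+\int_0^\xi e^{\zeta}f\big[x(m\Theta+\zeta-\tau)+\gamma J(m\Theta+\zeta)\big]\,d\zeta.\tag{21}$$
The linearized feedback through the gate is $\mathcal K_dy_{m-L}$, where
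$$(\mathcal K_dy)(\xi)=16e^{-\delta}\int_{O_d\cap[0,\xi]}y(\zeta+\delta)\,d\zeta.$$
These are positive, uniformly bounded operators on $C[0,5]$, and $\mathcal K_L=0$.

The output of an even gate has a constant value $c$ on $[1,5]$. By (20), the next odd gate turns it into $ce^{-\delta}(U(\xi)+O(\theta))$ on $[0,3]$. The following even gate then produces, on $[1,5]$, the constant
$$16ce^{-2\delta}\int_0^1\big(\beta e^{2(\zeta+\delta)}+O(\theta)\big)\,d\zeta=c\big(1+O(L^{-2})\big).\tag{22}$$
The ramp cancels the dependence on $\delta$. In particular, all products $\mathcal K_d\mathcal K_{d-1}\cdots\mathcal K_{d'}$ have norm at most $C$.

### 7.3. Recall

Call an input *typical* if $L^{-4}\le|u|\le L^{1/4}$. The inputs of cycles $k-L,\dots,k$ are all typical except with probability $O(L^{-3})$. Suppose that they are. Let $m$ be the slot of type $d<L$ in cycle $k$, and follow the chain $m,m-L,m-2L,\dots$ back to a slot of type $L$. This takes at most $L$ steps.

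Outside the gates, the argument of $f$ has modulus at least $L^4-8$, so $f=O(L^{-4})$. There is no gate in the local interval $[3,\Theta)$. At the start of each slot of the chain, therefore,
$$|x|\le8e^{3-\Theta}+O(L^{-4})=O(L^{-3}).$$
For a slot $m'$ of type $d'$ in the chain, (21) and $|f(y)|\le16|y|$ give
$$|y_{m'}|\le\mathcal K_{d'}|y_{m'-L}|+CL^{-3}+CL^{-3/4}\,\mathbf 1_{d'=0}.$$
Iteration shows that $\|y_{m'}\|_\infty=O(L^{-3/4})$ along the chain.

By (19), linearizing $f$ on these gates costs $O(L^{-9/4})$ per slot, and hence $O(L^{-5/4})$ in total. The input adds $16(e-1)\gamma u(k-d)$ on $[1,5]$ to the slot of type $0$. Applying (22) at most $L/2$ times, we obtain
$$\frac{L\,y_m(3)}{16(e-1)}=\begin{cases}u(k-d)+O(L^{-1/4}),&d\text{ even},\\ U(3)e^{-\delta}u(k-d)+O(L^{-1/4}),&d\text{ odd}.\end{cases}$$

Read out the single node at time $m\Theta+3$, with a weight of order $L$. The regularization term is $O(L^{-2})$. Since $|x|\le8$, the atypical event contributes $O(L^2\cdot L^{-3})+o(1)$ to the mean square error. Uniformly in $d<L$, it follows that $\mathrm{MC}_d=1-o(1)$ for even $d$, while for odd $d$
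$$\mathrm{MC}_d\ge\frac{(\mathrm Ee^{-\delta})^2}{\mathrm Ee^{-2\delta}}-o(1)=2\tanh\tfrac12-o(1)>0.9.$$
Finally, $L=1/(\varepsilon\Theta)$ and $\Theta\le3\log(1/\varepsilon)$. This proves Theorem 4. ∎

## 8. Discussion

When the readout cannot be refitted, the precision of the delay-time limits what a linear reservoir can gain from a non-resonant clock cycle. In the regime of Theorem 2, a capacity $L$ requires $\varepsilon\le(c_*^2+o(1))/L^2$, where $c_*^2\approx1.97$, and this is sharp. For the nonlinear reservoir of Theorem 4, a tolerance of order $1/(L\log L)$ suffices. Thus the activation function can change the exponent of the *linear* memory capacity.

Our example uses Mackey–Glass exponent $2$, gain $16$ and very large mask values. It lies far outside the weakly driven regime simulated in [7] and does not contradict those simulations. We do not know whether a nonlinear node with Lipschitz constant below one can exceed the square-root bound. We have also not determined whether the factor $\sqrt\Lambda$ in (4) is necessary, or the sharp constant outside the assumptions of Theorem 2, in particular for $\tau'<\tau$.

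## Appendix

### A. Derivation of the covering formula

We prove (16). Constants may depend on $\rho_{\max}$ and $a$. A quantity is *negligible* if it is smaller than every power of $\eta$.

#### A.1. Scales and cells

Put
$$\lambda=\log(1/\eta),\qquad D=\lceil\eta^{-1/2}\lambda^5\rceil,\qquad N_0=\lceil\eta^{-1/2}\lambda^7\rceil,\qquad\ell=\rho_1/N_0.$$
The *cells* are the intervals $Q_n=((n-1)\ell,n\ell]$ with $1\le n\le1/\ell$. The density of $\rho$ on $I$ is $(1+O(\eta))/\eta$.

Write $T_j=j(\tau+1)+Z_j$. Then $Z_j$ is independent of $\tau$, and $\mathrm EZ_j^2=j+2$. The rescaled position of echo $j$ at lag $d$ is
$$\Phi_{d,j}=\frac{\rho_1(T_j-d\tau')}{\tau'}=\frac{\rho_1}{\rho}(j-d\rho)+\frac{\rho_1Z_j}{\tau'}.\tag{23}$$

Since $T_j\ge j\tau_1$, only echoes with $j\le CD$ can arrive before time $(D+1)\tau'$. By (7), $\tau'\ge\eta^{-5/4}$. For these echoes, the last term of (23) therefore has mean absolute value $O(\eta\lambda^{5/2})$. By the Chernoff bound for sums of exponential variables, it is $O(\eta\lambda^5)$ outside an event of negligible probability.

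#### A.2. Upper bound

Consider any linear reservoir with $S\le\varepsilon^{-a}$. We may assume $\alpha\ne0$. Inequality (15), with $K=\lceil4\Lambda\rceil$ and $D_0=\lceil\eta^{-1/2}\lambda^2\rceil$, shows that the lags $d>D$ contribute $O(\eta^{-1/2}/\lambda)$. The lags below $d_{\min}=\lceil\rho_{\max}\rceil+2$ contribute $O(1)$.

For the remaining lags we may take $\rho$ uniform on $I$. This changes each minimum in (3) by a factor $1+O(\eta)$. As these minima are at most one, the sum changes by $O(D\eta)=o(1)$.

*The test functions.* Put $\omega_d=1/(d\eta)$. For a cell $Q$, let
$$F(Q)=\{(d,j):d_{\min}\le d\le D,\ Q\subset V_{d,j}\}.$$
Since $D\eta<1$, each $d$ occurs at most once. Also $j\ge d$, because $\rho_1\ge1$. For $(d,j)\in F(Q)$, the event $\{j-d\rho\in Q\}$ has probability $\ell\omega_d$. Define weights, which sum to one, by
$$\pi_d(Q)=\frac{\omega_d\alpha^{2j}}{\sum_{(d',j')\in F(Q)}\omega_{d'}\alpha^{2j'}}.$$

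Fix a lag $d_0\in[d_{\min},D]$. Call $Q$ *active* if $(d_0,j_0)\in F(Q)$ for some $j_0$. For each active $Q$ and each $(d,j)\in F(Q)$, set
$$\psi_d=\delta_{dd_0}-\alpha^{j-j_0}\pi_{d_0}(Q)\quad\text{on }\{j-d\rho\in Q\}.$$
Set $\psi_d=0$ elsewhere. For fixed $d$ these events are disjoint, because the cells are disjoint modulo one. On each event,
$$(\delta_{dd_0}-\psi_d)^2=\frac{\omega_{d_0}}{\omega_d}\pi_{d_0}\pi_d\le D,\qquad\omega_d\alpha^j\psi_d=\omega_{d_0}\alpha^{j_0}(\delta_{dd_0}-\pi_d).\tag{24}$$

*The first term of (13).* By (24), an active cell contributes $\ell\omega_{d_0}\pi_{d_0}(Q)$. The phase $-d_0\rho$ modulo one misses the active cells with probability at most $3\ell\omega_{d_0}$. This accounts for the two ends of the window and the leftover interval near one. Summing over $d_0$, the first terms total at most
$$\sum_{Q:F(Q)\neq\emptyset}\ell\max_{(d,j)\in F(Q)}\omega_d+\frac{3\ell}{\eta}(1+\log D)\le\mathcal A+o(\eta^{-1/2}).$$

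*The second term of (13).* We have $\sum_d\mathrm E[\psi_dG_d]=\mathcal WR$, where $R=\sum_d\mathrm E[\psi_dh_\tau(d\tau'+\cdot)]$. In the variable $\rho_1t/\tau'$, the measure $R(t)\,dt$ is the restriction to $(-\rho_1,\rho_1)$ of
$$\sum_{Q\text{ active}}\ \sum_{(d,j)\in F(Q)}\ \sum_{i\ge-j}\ell\omega_d\psi_d\,\alpha^{j+i+1}\mu_{Q,d,i}.\tag{25}$$
Here $\mu_{Q,d,i}$ is the law of $\Phi_{d,j+i}$ conditional on $\varphi=j-d\rho\in Q$, and $\psi_d$ denotes its value on that event.

If $|i|>d_{\min}$, then $|\varphi+i|\ge\rho_{\max}+2$. By A.1, the mass in $(-\rho_1,\rho_1)$ is then negligible, and it is zero unless $j+i\le CD$. The number of nonzero terms and their coefficients are polynomially bounded in $1/\eta$, by (24). Their total is negligible.

Now let $|i|\le d_{\min}$. These indices occur for every $(d,j)\in F(Q)$. Conditionally, $\varphi$ is uniform on $Q$, and the first term of (23) is
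$$\frac{\rho_1d(\varphi+i)}{j-\varphi}.$$
This function differs from $\varphi+i$ by $O(\eta)$ and has derivative $1+O(\eta+1/d)$. Since $Q\subset V_{d,j}$, we have $1/d\le\eta/\ell$. The law of the first term is therefore within total variation $O(\eta/\ell)$ of the uniform law on $Q+i$. Adding the independent last term of (23) increases this distance by at most $O(\eta\lambda^{5/2}/\ell)$.

By (24), the coefficient in (25) equals $\ell\omega_{d_0}\alpha^{j_0+i+1}(\delta_{dd_0}-\pi_d)$. Its sum over $F(Q)$ is zero, so the uniform laws cancel. Moreover,
$$|\alpha|^{j_0+i+1}\le1,\qquad\sum_{F(Q)}|\delta_{dd_0}-\pi_d|\le2,\qquad\sum_{Q\text{ active}}\ell\omega_{d_0}\le1.$$
Hence $\|R\|_1=O(\eta\lambda^{5/2}/\ell)=O(\eta^{1/2}\lambda^{10})$. By (10), the second terms, summed over $d_0$, are
$$O(DS\eta\lambda^{20})=O(\eta^{1/2-a}\lambda^{25})=o(\eta^{-1/2}).$$
This proves $\mathrm{MC}^*\le\mathcal A+o(\eta^{-1/2})$.

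#### A.3. Lower bound

Take
$$N=N_0,\qquad w=(1,0,\dots,0),\qquad\alpha=e^{-\sqrt{\eta\lambda}},\qquad S=\varepsilon^{-a}.$$
Put $P_{d,j,n}=\mathrm P(\Phi_{d,j}\in Q_n)$. We use only nodes with $n\ell\le1-\ell$. For small $\eta$ they satisfy $n\theta=n\ell(\tau_2+1)\le\tau_1$. For $v$ supported on these nodes,
$$v^{\mathrm T}G_d=\gamma\,\mathrm E\Big[\sum_{j,n}v_n\alpha^{j+1}\mathbf 1_{\{\Phi_{d,j}\in Q_n\}}\Bigm|\tau\Big].$$
Successive echoes are more than $\tau_1$ apart, so at most one term of the sum is nonzero. Jensen's inequality gives
$$\mathrm E(v^{\mathrm T}G_d)^2\le\gamma^2\sum_{j,n}v_n^2\alpha^{2j+2}P_{d,j,n}.$$
We insert this diagonal bound in (11), optimize each $v_n$, and drop nonnegative cross terms. The result is
$$\mathrm{MC}\ge\sum_n\frac{\sum_{d,j}\alpha^{2j+2}P_{d,j,n}^2}{\sum_{d,j}\alpha^{2j+2}P_{d,j,n}+1/S}.\tag{26}$$

Consider the windows with $0\le d\le D$ and $j\in\mathbb Z$; those with $d=0$ are the integers. Call a cell *good* if:

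1. it is at distance at least $\ell$ from all endpoints of these windows;
2. it lies in at least one and at most $\lambda^{12}$ of them;
3. the smallest lag $d_*$ among those containing it satisfies $\lambda^{-1/10}\le d_*\sqrt\eta\le\lambda^{1/10}$.

Good cells are among those used in (26), and $d(\varphi)=d_*$ on a good cell.

*Good cells carry almost all of $\mathcal A$.* The set $\{d(\varphi)=d\}$ has measure at most $d\eta$. For measurable $B\subset(0,1)$ and $y>0$, splitting at $d(\varphi)=y$ gives
$$\int_B\frac{d\varphi}{\eta\,d(\varphi)}\le y+\frac{|B|}{\eta y}.$$
The integral is thus at most $2\sqrt{|B|/\eta}$. In particular, $\mathcal A\le2\eta^{-1/2}$.

The cells violating condition 1, together with the leftover interval, have total measure $O(D\ell)=O(\lambda^{-2})$. Those in more than $\lambda^{12}$ windows have measure $O(D^2\eta\lambda^{-12})=O(\lambda^{-2})$. By the same splitting, the phases with $d(\varphi)$ outside the range of condition 3 contribute at most $2\lambda^{-1/10}\eta^{-1/2}$. Therefore
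$$\sum_{\text{good cells}}\frac{\ell}{d_*\eta}=\mathcal A-o(\eta^{-1/2}).\tag{27}$$

*The contribution of a good cell $Q_n$.* Let $d\le D$. By A.1, outside a negligible event, $\Phi_{d,j}$ and $j-d\rho$ differ by $o(\ell)$ whenever either lies in $[0,1]$. So $P_{d,j,n}=(1+o(1))\ell/(d\eta)$ if $Q_n\subset V_{d,j}$, and the other terms with $d\le D$ have a negligible sum.

The lags $d>D$ contribute at most $\sum_j\alpha^{2j}\mathrm P(T_j>D\tau')$ to the denominator in (26). This is negligible. For $j\le D/2$ the event requires $Z_j>D\tau'/2$, and the remaining terms sum to at most $\alpha^D/(1-\alpha^2)$.

Let $V_{d_*,j_*}$ be the window of smallest lag containing $Q_n$. Since $j_*\le\rho_{\max}d_*+1$, its term in the denominator is at least
$$e^{-C\lambda^{3/5}}\lambda^{-8}=\eta^{o(1)}.$$
This dominates $1/S$ and the negligible terms.

A window containing $Q_n$ with $d>(1+\lambda^{-1/10})d_*$ satisfies
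$$j-j_*\ge d\rho_1-d_*\rho_2\ge\lambda^{-1/5}\eta^{-1/2}-1.$$
Relative to the term of $(d_*,j_*)$, all such windows together contribute $O(\lambda^{12}e^{-2\lambda^{3/10}})=o(1)$. Every other window containing $Q_n$ has $P_{d,j,n}=(1+o(1))\ell/(d_*\eta)$.

The quotient in (26) is therefore at least $(1-o(1))\ell/(d_*\eta)$, uniformly over good cells. By (27), $\mathrm{MC}\ge\mathcal A-o(\eta^{-1/2})$. This completes the proof of (16). ∎

### B. The echo state property of the nonlinear reservoir

Let $z$ be the difference of two solutions bounded by $8$, with the same input and delay-time. Divide time into blocks of $L+2$ cycles, and let $M_i$ be the supremum of $|z|$ on block $i$.

Since $|f'|\le16$, the supremum grows by a factor of at most $16$ per delay interval. For large $L$, we therefore always have $M_i\le16^{2L}M_{i-1}$.

Suppose that all inputs in blocks $i-1$ and $i$ are typical, and put $M=\max(M_{i-1},M_i)$. Outside the gates, (19) bounds the relevant values of $|f'|$ by $CL^{-8}$. Put $z_m(\xi)=e^\xi|z(m\Theta+\xi)|$. As in section 7.3, along every chain ending in block $i$,
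$$z_m\le\mathcal K_dz_{m-L}+CL^{-3}M,$$
where $d$ is the type of slot $m$. All times involved lie in the two blocks. Iterating back to type $L$ gives $z_m\le CL^{-2}M$ on $[0,5]$. The rest of each slot has no gate, so a bound of the same form holds for $|z|$ there. For large $L$, it follows that $M_i\le M_{i-1}/2$.

A pair of blocks contains an atypical input with probability $O(L^{-3})$. The logarithms of these growth factors thus have mean at most $-\log2+O(L^{-2})<0$. They form a stationary ergodic sequence that depends only on the input. By the ergodic theorem, the product of the factors from the remote past to any fixed block tends to zero almost surely, simultaneously for all $\tau\in[\tau_1,\tau_2]$.

Since $M_i\le16$, two solutions bounded on $\mathbb R$ coincide. The same estimate shows that the solutions started from zero history at time $-n\tau'$ converge locally uniformly as $n\to\infty$. Their limit is the required bounded, measurable and stationary solution. ∎
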